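\documentclass[aip,cha,amsmath,amssymb,preprint]{revtex4-1}

\usepackage{amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem*{example}{Example}

\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Sharp Thresholds for Global Complete Synchronization of Weakly and Strongly Nonlinear Rayleigh van der Pol Oscillators on Normal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study identical self-sustained Rayleigh van der Pol oscillators, $\ddot x+(\alpha x^2+\beta\dot x^2-\gamma)\dot x+\omega^2x=0$ with $\gamma,\omega>0$ and $\alpha,\beta\geqslant0$ not both zero. Positions and velocities are coupled linearly, with the same weights, through a connected network with a normal Laplacian, such as any undirected or circulant network. Let $\lambda$ be the spectral gap of the network, and let $\sigma$ be the linear growth rate of one oscillator at the origin. We prove that every solution synchronizes if and only if $\lambda\geqslant\sigma$ in two regimes: when $\gamma/\omega$ is below an absolute constant, and when $\beta>0$ and $\gamma$ is above an explicit bound. Neither regime depends on the network. For all parameter values, $\lambda\geqslant\sigma$ is necessary and $\lambda\geqslant C_0\sigma$ is sufficient, with an absolute constant $C_0$. For intermediate $\gamma$, directed rings of four oscillators show that $\lambda>\sigma$ need not be sufficient.
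\end{abstract}

\maketitle

\begin{quotation}
Weak coupling can hold identical oscillators together once they are nearly in step. More is needed to bring them together from every initial state. Contraction theory bounds the required strength from above, but it does not say whether the bound is the true one. For a standard model of rhythmic motion, we find the true value in the nearly harmonic regime and, when the Rayleigh term is present, in the relaxation regime. In both, the slowest mode of the network must damp differences at least as fast as a single oscillator leaves its rest state.
\end{quotation}

\section{Introduction}

The \textit{Rayleigh van der Pol} (RvdP) oscillator
\begin{equation}\label{eq:osc}
\ddot x+(\alpha x^2+\beta\dot x^2-\gamma)\dot x+\omega^2x=0
\end{equation}
combines the two classical forms of nonlinear damping. It is widely used to model coordinated movement\cite{haken}, and Alderisio, Bardy and di Bernardo proved bounded synchronization for heterogeneous networks of such oscillators\cite{alderisio}. For identical oscillators one can ask for \textit{complete synchronization}, in which all differences between the states tend to zero. With full-state coupling, the synchronous oscillation is locally stable at every positive coupling strength\cite{pandey}. Our question is how large the spectral gap $\lambda$ of the network must be for \textit{all} solutions to synchronize.

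Zhang, Asadi-Zeydabadi and Tagg\cite{zhang} studied RvdP networks by combining contraction theory\cite{lohmiller,wang} with trapping regions. Their Theorem IV.4 gives complete synchronization for all-to-all coupling, $\omega^2=1$, initial points in a suitable disk, and $\gamma<0$, a case in which the oscillations die out. For small $\gamma>0$ they give an argument that rests on an inequality they leave unproved. They also treat the \textit{van der Pol} (vdP) oscillator in Li\'enard coordinates, which is the case $\alpha=0$ of (\ref{eq:osc}). For scalar coupling their condition is then $\lambda>\gamma$, and Joshi, Sen and Kar obtained the same condition for vdP networks with a Lyapunov function\cite{joshi} (see Remark 1 of Ref.~\onlinecite{pandey}). These conditions are only sufficient.

More is known for the rotationally symmetric Stuart--Landau oscillator. On balanced networks, all solutions synchronize once the algebraic connectivity exceeds the linear growth rate\cite{chung,duteil}, and Pouradier Duteil, Poyato and Reynolds determine where twisted states on circulant networks cease to exist\cite{duteil}. Through averaging, these results suggest the threshold $\gamma/2$ for (\ref{eq:osc}) as $\gamma\to0$. They do not give its exact value at any fixed $\gamma>0$. The Stuart--Landau nonlinearity is a monotone map, whereas the RvdP nonlinearity is not monotone in the metric adapted to the linear part.

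We compare $\lambda$ with the growth rate $\sigma$ of (\ref{eq:osc}) at the origin, which equals $\gamma/2$ when $\gamma\leqslant2\omega$. We assume throughout that $\gamma,\omega>0$, that $\alpha,\beta\geqslant0$ are not both zero, that the coupling is scalar and full-state, and that the network is connected and has a normal Laplacian. The main result, Theorem \ref{thm:main}, says that $\lambda\geqslant\sigma$ is \textit{necessary and sufficient} for all solutions to synchronize if $\gamma/\omega$ is below an absolute constant, or if $\beta>0$ and $\gamma\geqslant4\omega+24\sqrt{\alpha/(3\beta)}$. For all other parameters it determines the threshold up to an absolute factor. For vdP networks in Li\'enard coordinates it lowers the bound $\gamma$ for every $\gamma$, and halves it for small $\gamma$. Theorem \ref{thm:ring} shows that the equivalence cannot hold for all $\gamma$ in this class of networks.

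The main step is the construction of a quartic Lyapunov function. Its quartic part solves the homological equation of normal form theory\cite{sanders}, and is therefore determined only up to rotation-invariant terms. We use this freedom to make it convex. The coupling can then only decrease it, however large the network and its weights are.

Section II sets up the model and constructs trapping regions that do not depend on the network. Section III proves the necessary condition. Section IV gives the sufficient conditions, the main theorem, and the counterexamples. The longer proofs of lemmas are in the appendices.

We write $\av{u}=\frac1N\sum_iu_i$ for an average over the nodes, $s_+=\max\{s,0\}$, and $|\cdot|$ for the Euclidean norm. The notation $Q\succeq0$ means that $Q$ is symmetric and positive semi-definite. The letter $C$ denotes positive absolute constants, which may change from line to line.

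\section{Networks and Trapping Regions}

Consider $N\geqslant2$ oscillators with weights $w_{ij}\geqslant0$:
\begin{equation}\label{eq:net}
\begin{split}
\dot x_i&=y_i+\sum_jw_{ij}(x_j-x_i),\\
\dot y_i&=-(\alpha x_i^2+\beta y_i^2-\gamma)y_i-\omega^2x_i+\sum_jw_{ij}(y_j-y_i).
\end{split}
\end{equation}
The Laplacian $L$ is defined by $(Lu)_i=\sum_jw_{ij}(u_i-u_j)$. The vdP oscillator in Li\'enard coordinates, $\dot X=\omega Y+\gamma X-\beta X^3$, $\dot Y=-\omega X$, becomes the case $\alpha=0$ under the substitution $(x,y)=(-Y/\omega,X)$, which leaves the coupling unchanged.

\begin{definition}(\textbf{Normal network})
The network is normal if $LL^T=L^TL$ and $0$ is a simple eigenvalue of $L$. Its spectral gap $\lambda$ is the smallest real part of the nonzero eigenvalues of $L$.
\end{definition}

All networks below are normal, and Gershgorin's theorem gives $\lambda>0$. Every connected undirected network is normal, and $\lambda$ is then its algebraic connectivity. With a common weight $w$ and $N\geqslant3$, the all-to-all, star, bidirectional ring and unidirectional ring topologies are normal, with gaps $Nw$, $w$, $2w(1-\cos\frac{2\pi}N)$ and $w(1-\cos\frac{2\pi}N)$, respectively.

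\begin{definition}(\textbf{Global complete synchronization})
Write $z_i=(x_i,y_i)$. A solution synchronizes if $z_i(t)-z_j(t)\to0$ as $t\to\infty$ for all $i,j$. The network is globally synchronized if every solution synchronizes.
\end{definition}

Let $\sigma$ be the largest real part of a root of $s^2-\gamma s+\omega^2$:
\[
\sigma=\begin{cases}\gamma/2,&\gamma\leqslant2\omega,\\ \big(\gamma+\sqrt{\gamma^2-4\omega^2}\,\big)/2,&\gamma\geqslant2\omega.\end{cases}
\]
For $\beta>0$, put $\rho=\sqrt{\alpha/(3\beta)}$.

Replace $t$ by $\omega t$ and $(x,y)$ by $\sqrt{(\alpha+\beta\omega^2)/\gamma}\,(x,y/\omega)$. This divides $L,\lambda,\sigma,\rho$ by $\omega$ and turns (\ref{eq:net}) into
\begin{equation}\label{eq:norm}
\dot z_i=f(z_i)-(Lz)_i,\qquad f(x,y)=\big(y,\,-x+\mu y-\mu g(x,y)\big),
\end{equation}
where
\[
g=ax^2y+by^3,\qquad \mu=\frac\gamma\omega,\qquad a=\frac{\alpha}{\alpha+\beta\omega^2},\qquad b=1-a.
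\]
All lemmas, propositions and proofs use these units, in which $\rho=\sqrt{a/(3b)}$. We also put
\[
m=\av z,\qquad e_i=(\xi_i,\eta_i)=z_i-m,\qquad \Delta_i=g(z_i)-g(m).
\]

\begin{lemma}\label{lem:coupling}
We have $\av{Lu}=0$ for all $u$. For every $2\times2$ matrix $Q\succeq0$ and every convex $C^1$ function $\Phi$ on $\R^2$,
\[
\av{Qe\cdot Le}\geqslant\lambda\av{Qe\cdot e},\qquad \av{\nabla\Phi(e)\cdot Le}\geqslant0.
\]
\end{lemma}

\begin{proof}
Normality gives $|L^T\mathbf 1|=|L\mathbf 1|=0$, which is the first claim. It also implies that the eigenvalues of $(L+L^T)/2$ on $\mathbf 1^\perp$ are the real parts of the nonzero eigenvalues of $L$. Applying this to the two components of $Q^{1/2}e$ proves the first inequality. By convexity, $\nabla\Phi(e_i)\cdot(e_i-e_j)\geqslant\Phi(e_i)-\Phi(e_j)$. Hence $\av{\nabla\Phi(e)\cdot Le}\geqslant\av{L\Phi(e)}=0$.
\end{proof}

The next lemma adapts the method of convex invariant regions for reaction--diffusion systems\cite{chueh}.

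\begin{lemma}\label{lem:max}
Let $H=\max_lH_l$ be the maximum of finitely many convex $C^1$ functions on $\R^2$. Suppose that $H(z)\to\infty$ as $|z|\to\infty$, and let $h\geqslant H(0)$. Assume that $\nabla H_l(z)\cdot f(z)\leqslant0$ whenever $H_l(z)=H(z)>h$, with equality only if $y=0$. Then every solution of (\ref{eq:norm}) is bounded for $t\geqslant0$, and $\limsup_{t\to\infty}H(z_i(t))\leqslant h$ for all $i$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:max}.
\end{proof}

Let $K\subset\R^2$ be the closed convex hull of all components $z_i$ of all points in the forward limit sets of solutions of (\ref{eq:norm}).

\begin{lemma}\label{lem:trap}
Every solution of (\ref{eq:norm}) is bounded for $t\geqslant0$. There is an absolute constant $\mu_1>0$ such that the following hold for $z=(x,y)\in K$.

1. If $a,b>0$, then $|z|^2\leqslant1/\min\{a,b\}$.

2. If $a>0$, then $ax^2\leqslant16+32/\mu$ and $ay^2\leqslant(2\mu+5)^2(16+32/\mu)$.

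3. If $b>0$, then $by^2\leqslant7/5+1/\mu$.

4. If $\mu\leqslant\mu_1$, then $|z|\leqslant12$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:trap}.
\end{proof}

We use LaSalle's invariance principle in the following form.

\begin{lemma}\label{lem:lasalle}
Let $V\geqslant0$ be a $C^1$ function on $\R^{2N}$ that vanishes exactly where all $e_i=0$. Suppose that $\dot V\leqslant0$ on $K^N$, with equality only if all $\eta_i=0$. Then the network is globally synchronized.
\end{lemma}

\begin{proof}
The limit set $\Omega$ of a solution is a compact invariant subset of $K^N$. Consider the solution in $\Omega$ that passes through a maximum point of $V|_\Omega$ at time $0$. Along it, $V$ is constant for $t\leqslant0$. For these times $\eta=0$, and so $\dot\xi=-L\xi$. Lemma \ref{lem:coupling} gives $\av{\xi(0)^2}\leqslant e^{2\lambda t}\av{\xi(t)^2}$, and the right side tends to zero as $t\to-\infty$. Thus $e(0)=0$, and $V$ vanishes on $\Omega$.
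\end{proof}

\section{A Necessary Condition for Global Synchronization}

We first identify the possible limits of a synchronizing solution. The uniqueness of the limit cycle\cite{sabatini} and its local stability in the network\cite{pandey} are known, and we include short proofs.

\begin{lemma}\label{lem:cycle}
The system $\dot z=f(z)$ has exactly one periodic orbit. Its synchronous copy $\Gamma\subset\R^{2N}$ is an exponentially stable periodic orbit of (\ref{eq:norm}). Every solution that synchronizes tends either to $\Gamma$ or to the origin.
\end{lemma}

\begin{proof}
See Appendix \ref{app:cycle}.
\end{proof}

If $\lambda<\sigma$, small differences can grow near the origin. This alone does not prevent them from vanishing later. We obtain a solution that never synchronizes from the topological argument that underlies the phaseless sets of Winfree and Guckenheimer\cite{guckenheimer}.

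\begin{theorem}\label{thm:nec}
If the network is globally synchronized, then $\lambda\geqslant\sigma$, and Lebesgue-almost every solution converges exponentially to $\Gamma$.
\end{theorem}

\begin{proof}
The eigenvalues of the linearization at the origin are the differences $s-\ell$, where $s^2-\mu s+1=0$ and $\ell$ is an eigenvalue of $L$. Let $u$ be the number with positive real part, counted with multiplicity. The eigenvalue $\ell=0$ gives $u\geqslant2$. If $\lambda<\sigma$, then $u\geqslant3$.

We apply the center-stable manifold theorem (Theorem III.7 of Ref.~\onlinecite{shub}) to the time-one map. It provides a neighborhood of the origin and a $C^1$ disk of dimension $2N-u$ containing every point whose forward orbit stays in that neighborhood. Hence the set $Z$ of points attracted to the origin is covered by countably many $C^1$ manifolds of dimension $2N-u$, namely the preimages of this disk. In particular $Z$ is a null set. By Lemma \ref{lem:cycle}, its complement is the basin of $\Gamma$. This proves the second assertion.

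Suppose that $\lambda<\sigma$. For $v\in\R^{2N}$, consider the cone
\[
\mathcal C_v=\{(1-s)p+sv:\ p\in\Gamma,\ 0\leqslant s\leqslant1\}.
\]
If $\mathcal C_v$ contains a point $\zeta\in Z$, then $s>0$ and $v=(\zeta-(1-s)p)/s$. Such $v$ lie in countably many $C^1$ images of manifolds of dimension $2N-u+2<2N$, so they form a null set. Choose $v$ outside this set.

The cone $\mathcal C_v$ is now a compact subset of the basin, and the loop $\Gamma$ is contractible in it. Attraction to $\Gamma$ is uniform on compact subsets of the basin. Therefore the flow over a large multiple of the period maps $\mathcal C_v$ into a tubular neighborhood of $\Gamma$, while fixing $\Gamma$ pointwise. So $\Gamma$ is contractible in its tubular neighborhood. This is impossible, because that neighborhood retracts onto $\Gamma$.
\end{proof}

\section{Synchronization Thresholds for Networks of Rayleigh van der Pol Oscillators}

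\subsection{Weakly Nonlinear Oscillators}

Let $J(x,y)=(y,-x)$. For a function of $m\in\R^2$ and $e=(\xi,\eta)\in\R^2$, the derivative along the harmonic motion is $\mathcal R=Jm\cdot\nabla_m+Je\cdot\nabla_e$. Define
\[
F(m,e)=\eta\,[g(m+e)-g(m)],\qquad U(m,e)=(|m|^2+|e|^2)|e|^2 .
\]
The function $F$ measures the nonlinear damping of a deviation from the mean. It can be zero or negative for $e\neq0$. The next lemma corrects this by a convex function.

\begin{lemma}\label{lem:corrector}
There is a homogeneous quartic polynomial $W(m,e)\geqslant0$, convex in $e$ for each $m$, such that $W(m,0)=0$ and
\begin{equation}\label{eq:homol}
\mathcal RW\leqslant F-\frac U{48}.
\end{equation}
With $S=|m|+|e|$, it satisfies $|\nabla_mW|\leqslant CS|e|^2$ and $|\nabla_eW|\leqslant CS^2|e|$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:corrector}.
\end{proof}

\begin{proposition}\label{prop:weak}
There is an absolute constant $\mu_0\in(0,1]$ such that the network is globally synchronized whenever $\mu\leqslant\mu_0$ and $\lambda\geqslant\mu/2$.
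\end{proposition}

\begin{proof}
Assume that $\mu\leqslant\min\{\mu_1,1\}$, and work on $K^N$. By Lemma \ref{lem:trap}, all $z_i$ and their mean $m$ lie in the disk of radius $12$. Put $\psi_i=y_i-g(z_i)$ and $\mathbf j=(0,1)$. Then
\begin{equation}\label{eq:me}
\dot m=Jm+\mu\av\psi\mathbf j,\qquad
\dot e_i=Je_i+\mu(\psi_i-\av\psi)\mathbf j-(Le)_i .
\end{equation}
Define
\[
V=V_0+\mu\av{W(m,e)},\qquad V_0=\tfrac12\av{\xi^2-\mu\xi\eta+\eta^2}.
\]
Since $\mu<2$ and $W\geqslant0$, the function $V$ is nonnegative and vanishes exactly where $e=0$.

Along the linear system $\dot\xi=\eta$, $\dot\eta=-\xi+\mu\eta$, the derivative of $\xi^2-\mu\xi\eta+\eta^2$ is $\mu$ times itself. Since $\av e=0$, we may replace $g(z_i)-\av g$ by $\Delta_i$ in any average against $\xi$ or $\eta$. Lemma \ref{lem:coupling} therefore gives
\begin{equation}\label{eq:V0}
\dot V_0\leqslant(\mu-2\lambda)V_0-\mu\av{(\eta-\tfrac\mu2\xi)\Delta}
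\leqslant-\mu\av F+C\mu^2\av U .
\end{equation}
The last step uses $\lambda\geqslant\mu/2$ and $|\Delta_i|\leqslant CS_i^2|e_i|$, where $S_i=|m|+|e_i|$.

By (\ref{eq:me}),
\begin{equation}\label{eq:Wdot}
\frac d{dt}\av W=\av{\mathcal RW}+\mu\av\psi\av{\mathbf j\cdot\nabla_mW}
+\mu\av{(\psi-\av\psi)\,\mathbf j\cdot\nabla_eW}-\av{\nabla_eW\cdot Le}.
\end{equation}
Since $W(m,\cdot)$ is convex, $\av{\nabla_eW\cdot Le}\geqslant0$ by Lemma \ref{lem:coupling}. No upper bound on $L$ is needed here.

The function $y-g(x,y)$ vanishes at the origin and has Lipschitz constant at most $C$ on the disk of radius $12$. Hence
\[
|\av\psi|\leqslant C\av S,\qquad |\psi_i-\av\psi|\leqslant C\big(|e_i|+\av{|e|}\big).
\]
The two middle terms of (\ref{eq:Wdot}) are thus at most
\[
C\mu\Big(\av S\av{S|e|^2}+\av{S^2|e|^2}+\av{|e|}\av{S^2|e|}\Big).
\]
Every quantity averaged here is a nondecreasing function of $|e_i|$. By Chebyshev's sum inequality, each product of two averages is at most $\av{S^2|e|^2}\leqslant2\av U$. Together with (\ref{eq:homol}), this gives
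\[
\frac d{dt}\av W\leqslant\av F-\frac1{48}\av U+C\mu\av U .
\]
Multiply by $\mu$ and add (\ref{eq:V0}). The terms containing $F$ cancel, and
\[
\dot V\leqslant-\mu\Big(\frac1{48}-C\mu\Big)\av U .
\]
If $\mu_0$ is small enough, the right side is negative unless $e=0$. Lemma \ref{lem:lasalle} completes the proof.
\end{proof}

\subsection{Strongly Nonlinear Oscillators}

For large $\mu$, a constant metric on the trapping region is enough. Criteria based on constant metrics are standard\cite{wang,arcak}. What matters here is that the metric can be chosen so as to reach $\lambda=\sigma$.

\begin{lemma}\label{lem:quad}
Let $b>0$, and suppose that $\mu g_y\leqslant P$ on $K$. For $k>0$, put $d=2k-\mu$ and $\chi=k^2-\mu k+1$. Suppose that $\chi\geqslant0$ and that some $\theta\in(0,d]$ satisfies
\begin{equation}\label{eq:crit}
P(\tau-\theta)^2<4\theta\,[(d-\theta)\tau+\chi]\qquad\text{whenever }|\tau-k|\leqslant\rho .
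\end{equation}
Then the network is globally synchronized if $\lambda\geqslant k$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:quad}.
\end{proof}

\begin{proposition}\label{prop:strong}
Let $b>0$ and $\lambda\geqslant\sigma$. The network is globally synchronized in each of the following cases:

1. $\rho\leqslant1$ and $\mu\geqslant4+7\rho$;

2. $\rho>1$ and $\mu\geqslant4+24\rho$;

3. $a=0$ and $\mu\geqslant10/3$.
\end{proposition}

\begin{proof}
Take $k=\sigma$ in Lemma \ref{lem:quad}. Then $\chi=0$ and $d=\sigma-1/\sigma=\sqrt{\mu^2-4}$. Put $\delta=1/\sigma+\rho$ and $\theta=d-\delta$. We claim that it suffices to prove
\begin{equation}\label{eq:delta}
\delta(P+\delta)<d^2 .
\end{equation}
Indeed, (\ref{eq:delta}) implies $0<\theta<d$. The range of $\tau$ in (\ref{eq:crit}) is contained in $[d-\delta,d+\delta]$, and by convexity we need only check these two endpoints. At $\tau=d-\delta$ the left side of (\ref{eq:crit}) is zero and the right side is positive. At $\tau=d+\delta$ the inequality reads $4P\delta^2<4\delta(d^2-\delta^2)$, which is (\ref{eq:delta}).

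We bound $g_y=ax^2+3by^2$ on $K$ by Lemma \ref{lem:trap}. In cases 1 and 2 we have $\mu\geqslant4$, so $3by^2<5$. If $a\leqslant b$, then $ax^2\leqslant1$. If $b<a\leqslant3b$, then $g_y\leqslant3b|z|^2\leqslant3$. In case 2 we have $\mu>28$, so $ax^2<18$. We may therefore take $P=B\mu$, with $B=6$ in case 1 and $B=23$ in case 2. In both cases $(B+1)\rho\leqslant\mu-4$, $\delta\leqslant\mu$, and $\mu/\sigma=1+\sigma^{-2}<1.1$. Hence
\[
\delta(P+\delta)\leqslant(B+1)\mu\delta<1.1(B+1)+\mu(\mu-4)<\mu^2-4 .
\]

In case 3 we may take $P=4.2\mu+3$, and $\delta=1/\sigma\leqslant1/3$. Since $\mu\delta=1+\delta^2$,
\[
\delta(P+\delta)=4.2(1+\delta^2)+3\delta+\delta^2<6<\frac{64}9\leqslant d^2 .\qedhere
\]
\end{proof}

\subsection{Arbitrary Nonlinearity}

\begin{proposition}\label{prop:all}
For every $\mu>0$, the network is globally synchronized in each of the following cases:

1. $a=0$ and $\lambda\geqslant\max\{\sigma,0.9\mu\}$;

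2. $a\leqslant3b$ and $\lambda\geqslant\mu$;

3. $\lambda\geqslant C_0\sigma$, where $C_0$ is an absolute constant.
\end{proposition}

\begin{proof}
\textit{Case 1.} By Proposition \ref{prop:strong}, we may assume $\mu\leqslant10/3$. Apply Lemma \ref{lem:quad} with $\rho=0$, $P=4.2\mu+3$, $k=0.9\mu$ and $\theta=0.7\mu$. Then $d=0.8\mu$, $\chi=1-0.09\mu^2\geqslant0$, and $(d-\theta)k+\chi=1$. Condition (\ref{eq:crit}) becomes $\mu P<70$, which holds because $\mu P\leqslant170/3$.

\textit{Case 2.} We first show that, on $K$,
\begin{equation}\label{eq:disc}
g_y-\tfrac14g_x^2=ax^2+3by^2-a^2x^2y^2\geqslant\tfrac14by^2 .
\end{equation}
If $a\leqslant b$, this follows from $ay^2\leqslant1$. If $b<a\leqslant3b$, then $a|z|^2\leqslant3$. It then follows from $g_y\geqslant a|z|^2$ and $a^2x^2y^2\leqslant\frac14a^2|z|^4\leqslant\frac34a|z|^2$.

For $V=\frac12\av{|e|^2}$, Lemma \ref{lem:coupling} and $\lambda\geqslant\mu$ give
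\[
\dot V\leqslant-\mu\av{\xi^2+\eta\Delta}
=-\mu\av{\int_0^1\big(\xi^2+g_x\xi\eta+g_y\eta^2\big)\,ds},
\]
where the derivatives of $g$ are evaluated at $(x,y)=m+se_i\in K$. By (\ref{eq:disc}), the integrand is at least $\frac14by^2\eta_i^2$. The integral of this lower bound is positive unless $\eta_i=0$, so Lemma \ref{lem:lasalle} applies.

\textit{Case 3.} We always have $\mu\leqslant2\sigma$. Taking $C_0\geqslant2$, we may assume by case 2 and Proposition \ref{prop:weak} that $a>3/4$ and $\mu\geqslant\mu_0$. Part 2 of Lemma \ref{lem:trap} gives $|x|\leqslant C$ and $|y|\leqslant C\mu$ on $K$, so $|g_x|\leqslant C\mu$. Let $V=\frac12\av{\mu^2\xi^2+\eta^2}$. Since $g_y\geqslant0$,
\begin{align*}
\dot V&\leqslant\av{(\mu^2-1)\xi\eta+\mu\eta^2-\mu\eta\Delta}-2\lambda V\\
&\leqslant\av{C\mu^2|\xi\eta|+\mu\eta^2}-2\lambda V\leqslant(C\mu-2\lambda)V .
\end{align*}
Lemma \ref{lem:lasalle} applies once $C_0$ is large enough.
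\end{proof}

Returning to the original units, Theorem \ref{thm:nec} and Propositions \ref{prop:weak}--\ref{prop:all} give the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $\mu_0,C_0>0$ such that the following holds. Consider (\ref{eq:net}) on any normal network with spectral gap $\lambda$, where $\gamma,\omega>0$ and $\alpha,\beta\geqslant0$ are not both zero.

1. Suppose that $\gamma\leqslant\mu_0\omega$, or that $\beta>0$ and $\gamma\geqslant4\omega+24\rho$. Then
\[
\text{the network is globally synchronized}\iff\lambda\geqslant\sigma .
\]
The bound $4\omega+24\rho$ may be replaced by $4\omega+7\rho$ if $\rho\leqslant\omega$, and by $10\omega/3$ if $\alpha=0$.

2. For every $\gamma$, the condition $\lambda\geqslant\sigma$ is necessary for global synchronization, and $\lambda\geqslant C_0\sigma$ is sufficient. If $\alpha\leqslant3\beta\omega^2$, then $\lambda\geqslant\gamma$ is sufficient, and hence so is $\lambda\geqslant2\sigma$. If $\alpha=0$, then $\lambda\geqslant\max\{\sigma,0.9\gamma\}$ is sufficient.

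3. Whenever the network is globally synchronized, almost every solution converges exponentially to the synchronous limit cycle.
\end{theorem}

We have not computed $\mu_0$ or $C_0$, and the value of $\mu_0$ given by the proof is small. For $\lambda<\sigma$, the theorem asserts that some solution fails to synchronize. It makes no claim about the measure of the set of such solutions.

\begin{example}
Let $\gamma\leqslant\mu_0\omega$, let $N\geqslant3$, and give all links the weight $w$. Global synchronization holds exactly when
\[
w\geqslant\frac\gamma{2N},\qquad w\geqslant\frac\gamma2,\qquad w\geqslant\frac\gamma{8\sin^2(\pi/N)},\qquad w\geqslant\frac\gamma{4\sin^2(\pi/N)}
\]
for the all-to-all, star, bidirectional ring and unidirectional ring topologies, respectively.
\end{example}

\begin{example}
Let $\alpha=\beta=\omega=1$ and $\gamma=0.6$. Reference \onlinecite{zhang} predicts, and observes numerically, synchronization of six all-to-all coupled oscillators with $\lambda=1$ that start in the disk of radius $0.8$. Here $a=b=1/2$ and $\rho=1/\sqrt3$, and Lemma \ref{lem:trap} allows $P=1.8$. In Lemma \ref{lem:quad}, take $k=0.45$ and $\theta=d=0.3$, so that $\chi=0.9325$. Condition (\ref{eq:crit}) follows from $1.8\cdot0.73^2<1.2\cdot0.9325$. Thus all solutions synchronize on every normal network with $\lambda\geqslant0.45$. By Theorem \ref{thm:nec}, this fails on every normal network with $\lambda<0.3$.
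\end{example}

\subsection{Directed Rings at Intermediate Nonlinearity}

Part 1 of Theorem \ref{thm:main} does not extend to all $\gamma$. Consider a ring of four oscillators with
\begin{equation}\label{eq:ring}
w_{i,i-1}=\frac{k(1+\varepsilon)}2,\qquad w_{i,i+1}=\frac{k(1-\varepsilon)}2,
\end{equation}
where $0<\varepsilon\leqslant1$, indices are taken modulo $4$, and all other weights vanish. The Laplacian is circulant, with eigenvalues $0$, $2k$ and $k(1\pm\varepsilon\sqrt{-1})$. The network is therefore normal, with $\lambda=k$.

\begin{theorem}\label{thm:ring}
Assume one of the following:

1. $\varepsilon=1/3$ and $1.9\,\omega\leqslant\gamma\leqslant2\omega$, with any $\alpha,\beta\geqslant0$ not both zero;

2. $\varepsilon=1$ (the unidirectional ring), $\alpha>0$, $\beta=0$, and $\sqrt2\,\omega<\gamma\leqslant2\omega$.

\noindent Then there is $k_1>\sigma$ such that, for every $k\in[\sigma,k_1]$, the ring (\ref{eq:ring}) has an equilibrium that is not synchronous.
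\end{theorem}

\begin{proof}
We look for an equilibrium with $z_3=-z_1$ and $z_4=-z_2$. Since $f$ is odd, the equations reduce to
\[
f(z_1)=k(z_1+\varepsilon z_2),\qquad f(z_2)=k(z_2-\varepsilon z_1).
\]
Their first components give $y_1=k(x_1+\varepsilon x_2)$ and $y_2=k(x_2-\varepsilon x_1)$. The second components then become
\begin{equation}\label{eq:equil}
\mu g(z_1)=Ex_1-Dx_2,\qquad \mu g(z_2)=Ex_2+Dx_1,
\end{equation}
where $E=\mu k-1-(1-\varepsilon^2)k^2$ and $D=\varepsilon k(2k-\mu)$. Put $(x_1,x_2)=s(t,1)$ with $0\leqslant t\leqslant1/7$, and define
\[
g_1(t)=g\big(t,k(t+\varepsilon)\big)\geqslant0,\qquad g_2(t)=g\big(1,k(1-\varepsilon t)\big)>0 .
\]
Suppose that $E>0$ and $D\geqslant0$. If $t$ is a zero of
\[
h(t)=g_1(t)(E+Dt)-g_2(t)(Et-D),
\]
then $s^2=(E+Dt)/(\mu g_2(t))$ solves both equations (\ref{eq:equil}). The resulting equilibrium has $z_4=-z_2\neq0$. Since $h(0)\geqslant0$, it is enough to show that $h(1/7)<0$.

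At $k=\sigma=\mu/2$ we have $D=0$, and $E=(1+\varepsilon^2)\mu^2/4-1$ is positive in both cases. Take $t=1/7$. In case 1, $t+\varepsilon=10/21$ is half of $1-\varepsilon t=20/21$, which gives $g_1\leqslant g_2/8$. In case 2, $g_1/g_2=4/147<1/8$. Thus $h(1/7)=E(g_1-g_2/7)<0$. By continuity, $E>0$ and $h(1/7)<0$ persist for $k$ slightly larger than $\sigma$, and $D>0$ for such $k$.
\end{proof}

These examples use the direction of the links. We do not know whether $\lambda\geqslant\sigma$ is sufficient for every $\gamma$ on undirected networks. We also leave open the exact threshold for large $\gamma$ when $\beta=0$.

\appendix

\section{Proofs of Lemmas \ref{lem:max} and \ref{lem:trap}}

\subsection{\label{app:max}Proof of Lemma \ref{lem:max}}

\begin{proof}
Let $M(t)=\max_{i,l}H_l(z_i(t))$. Suppose that $M>h$ and that $(i,l)$ attains the maximum. Then
\begin{equation}\label{eq:Hdot}
\frac d{dt}H_l(z_i)=\nabla H_l(z_i)\cdot f(z_i)+\sum_jw_{ij}\nabla H_l(z_i)\cdot(z_j-z_i).
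\end{equation}
Every term is nonpositive, by the hypothesis and because
\begin{equation}\label{eq:conv}
\nabla H_l(z_i)\cdot(z_j-z_i)\leqslant H_l(z_j)-M\leqslant0 .
\end{equation}
Hence $\max\{M,h\}$ is nonincreasing, and the solution is bounded.

Suppose that its limit $M_*$ exceeds $h$. Along any solution in the limit set, $M\equiv M_*$. The finitely many closed sets $\{t:H_l(z_i(t))=M_*\}$ cover $\R$, so one of them contains an open interval $I$. For this pair $(i,l)$, all terms of (\ref{eq:Hdot}) vanish on $I$. In particular $y_i=0$ on $I$. By (\ref{eq:conv}), we also have $H_l(z_j)=M_*$ on $I$ whenever $w_{ij}>0$. The same reasoning applied to $(j,l)$ shows that $y_j=0$ on $I$ for these $j$. The equation for $y_i$ now reads $0=-x_i$. Thus $z_i=0$, which contradicts $H(0)\leqslant h<M_*$.
\end{proof}

\subsection{\label{app:trap}Proof of Lemma \ref{lem:trap}}

\begin{proof}
Each asserted inequality defines a closed convex set, so it suffices to prove it on limit sets. We apply Lemma \ref{lem:max} four times. Write $q=1-ax^2-by^2\leqslant1$, so that $f=(y,-x+\mu qy)$. Since $f$ is odd, only one function in each pair $H_l(z)$, $H_l(-z)$ has to be checked.

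\textit{Part 1.} For $H=|z|^2$ we have $\nabla H\cdot f=2\mu qy^2$, and $q<0$ when $H>1/\min\{a,b\}$.

\textit{Part 2 and boundedness.} Put $n=\mu+2$ and $A=3n+2$, so that $A+\mu=4n$. Let $H$ be the maximum of the six linear functions
\[
\pm x,\qquad \pm\frac{y-nx}{n+1},\qquad \pm\Big(x+\frac yA\Big).
\]
Suppose that $H(z)=R>0$.

If $x=R$, then $y\leqslant0$, and the derivative of $x$ along $f$ is $y$.

If $y-nx=(n+1)R$, then $x\geqslant-R$ gives $y\geqslant R$. The derivative of $y-nx$ is $-x+(\mu q-n)y\leqslant R-2y<0$.

If $x+y/A=R$, then $x\leqslant R$ gives $y\geqslant0$, and $y-nx\leqslant(n+1)R$ gives $x\geqslant R/2$. The derivative of $Ax+y$ is
\begin{equation}\label{eq:edge}
-x+\big[4n-\mu(ax^2+by^2)\big]y .
\end{equation}
This is negative if $aR^2>16n/\mu$. Since $|x|\leqslant H$ and $|y|\leqslant(2n+1)H$, part 2 follows.

For arbitrary $a$, the expression (\ref{eq:edge}) is negative if $R^2>256n^3/\mu$. Indeed, either $y<R/(8n)$, in which case $4ny<x$, or both $x$ and $y$ are at least $R/(8n)$, in which case the bracket is negative. This proves boundedness for all parameters.

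\textit{Part 3.} Let $c=2\mu/(5\sqrt b)$, and put
\[
H_1(z)=(x-c)_+^2+y_+^2,\qquad H_2(z)=H_1(-z).
\]
Suppose that $H_1(z)=H(z)=R^2$, where $R>0$ and $u=\sqrt b\,R$ satisfies $u^2>7/5+1/\mu$. We have
\[
\tfrac12\nabla H_1\cdot f=(x-c)_+\,y+y_+(-x+\mu qy).
\]
If $y\leqslant0$, this equals $Ry$. If $y>0$ and $x\geqslant c$, it equals $y(\mu qy-c)$, which is negative because
\[
qy\leqslant y-by^3\leqslant\frac2{3\sqrt{3b}}<\frac2{5\sqrt b}.
\]
If $y>0$ and $x<c$, then $y=R$, and $H_2\leqslant R^2$ gives $-x\leqslant c+R$. In this case
\[
-x+\mu qy\leqslant\frac\mu{\sqrt b}\Big[\frac25+u\Big(\frac1\mu+1-u^2\Big)\Big]<\frac{2\mu}{5\sqrt b}(1-u)<0 .
\]
Since $y^2\leqslant H$, part 3 follows.

\textit{Part 4.} In polar coordinates $(r,\varphi)$, define
\[
H=r^2\Big(\frac12+\mu\kappa(\varphi)\Big),\qquad \kappa(\varphi)=\int_0^\varphi2\sin^2s\,\cos4s\,ds .
\]
The integrand has mean zero, so $\kappa$ is periodic. The function $r^2\kappa$ is $C^1$ on the plane. Away from the origin its Hessian is homogeneous of degree zero, and hence bounded. Moreover $H_y=y\nu$, where
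\[
\nu=1+\mu(2\kappa+\sin2\varphi\cos4\varphi).
\]
Choose an absolute constant $\mu_1$ such that, for $\mu\leqslant\mu_1$, the function $H$ is convex, $r^2/4\leqslant H\leqslant r^2$, and $1/2\leqslant\nu\leqslant3/2$.

Put $\Sigma=\sin^2\varphi\cos^2\varphi$. Then $\cos4\varphi=1-8\Sigma$. Both $x^2$ and $y^2$ are at least $r^2\Sigma$, so $q\leqslant1-r^2\Sigma$. The field $(y,-x)$ has $\dot r=0$ and $\dot\varphi=-1$. Therefore
\[
\nabla H\cdot f=\mu y^2(-2\cos4\varphi+q\nu)\leqslant\mu y^2\Big(-\frac12+16\Sigma-\frac{r^2\Sigma}2\Big).
\]
If $H>32$, then $r^2>32$, and the right side is at most $-\mu y^2/2$. Lemma \ref{lem:max} gives $H\leqslant32$ on limit sets, so $r^2\leqslant128<12^2$.
\end{proof}

\section{Proofs of Lemmas \ref{lem:cycle}, \ref{lem:corrector} and \ref{lem:quad}}

\subsection{\label{app:cycle}Proof of Lemma \ref{lem:cycle}}

\begin{proof}
Solutions of $\dot z=f(z)$ are bounded forward in time, by Lemma \ref{lem:trap} applied to synchronous solutions. The origin is the only equilibrium, and it is a source. By the Poincar\'e--Bendixson theorem, every other solution tends to a periodic orbit.

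Let $G=y\dot x-x\dot y$. Using $xg_x+yg_y=3g$, we find
\[
\dot G=(\operatorname{div}f)\,G+2\mu yg,\qquad yg=(ax^2+by^2)y^2\geqslant0 .
\]
A periodic orbit contains a point with $y=0$, where $G=x^2>0$. Hence $G>0$ on the whole orbit, and
\[
\oint\operatorname{div}f\,dt=-2\mu\oint\frac{yg}G\,dt<0 .
\]
Thus every periodic orbit is hyperbolic and attracting. Their basins are disjoint open sets that cover the connected set $\R^2\setminus\{0\}$, so there is exactly one.

Let $T$ be its period and $M$ its monodromy matrix. One eigenvalue of $M$ is $1$, and the other lies in $(0,1)$. The monodromy matrix of $\Gamma$ in the network is $e^{-TL}\otimes M$. It has the simple eigenvalue $1$, and all its other eigenvalues lie inside the unit circle. So $\Gamma$ is exponentially stable.

The limit set of a synchronizing solution is a compact invariant subset of the synchronous plane. If it is not $\{0\}$, it contains $\Gamma$. The solution then enters the basin of $\Gamma$ and converges to $\Gamma$.
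\end{proof}

\subsection{\label{app:corrector}Proof of Lemma \ref{lem:corrector}}

\begin{proof}
Let $\mathcal P$ be the space of homogeneous quartic polynomials in $(m,e)$ whose monomials all have degree at least two in $e$. It contains $F$ and $U$, and it is preserved by simultaneous rotations of $m$ and $e$. Put $F_t(m,e)=F(\exp(tJ)m,\exp(tJ)e)$, and define
\[
\bar F=\frac1{2\pi}\int_0^{2\pi}F_t\,dt,\qquad W_0=\frac1{2\pi}\int_0^{2\pi}t\,F_t\,dt .
\]
Then $W_0\in\mathcal P$, and its coefficients are bounded by an absolute constant. Since $\mathcal RF_t=\partial_tF_t$, integration by parts gives $\mathcal RW_0=F-\bar F$.

The vector field $(0,g(z))$ has radial component $r^3(a\cos^2\varphi\sin^2\varphi+b\sin^4\varphi)$, whose mean over $\varphi$ is $(a+3b)r^3/8$. Its tangential component has mean zero. Its average over rotations is therefore $\frac{a+3b}8|z|^2z$. With $z=m+e$, it follows that
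\begin{align*}
\bar F&=\frac{a+3b}8\,e\cdot\big(|z|^2z-|m|^2m\big)\\
&=\frac{a+3b}{16}\Big[(|z|^2+|m|^2)|e|^2+(|z|^2-|m|^2)^2\Big].
\end{align*}
Since $a+3b\geqslant1$ and $|m|^2+|e|^2\leqslant3(|z|^2+|m|^2)$, we obtain $\bar F\geqslant U/48$.

Because $W_0\in\mathcal P$, we have $|W_0|\leqslant CU$ and $\|\nabla_e^2W_0\|\leqslant C(|m|^2+|e|^2)$. On the other hand,
\[
\nabla_e^2U=(2|m|^2+4|e|^2)I+8ee^T\succeq2(|m|^2+|e|^2)I .
\]
So for a large absolute constant $\Lambda$, the polynomial $W=W_0+\Lambda U$ is nonnegative and convex in $e$. Since $\mathcal RU=0$, it still satisfies $\mathcal RW=F-\bar F$, which proves (\ref{eq:homol}). The remaining assertions hold because $W\in\mathcal P$ has coefficients bounded by an absolute constant.
\end{proof}

\subsection{\label{app:quad}Proof of Lemma \ref{lem:quad}}

\begin{proof}
Put $v_i=\eta_i-k\xi_i$ and $L'=L-kI$. Equation (\ref{eq:norm}) gives
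\[
\dot\xi_i=v_i-(L'\xi)_i,\qquad \dot v_i=-d\,v_i-\chi\xi_i-\mu\big(g(z_i)-\av g\big)-(L'v)_i .
\]
Define
\[
V=\tfrac12\av{v^2+2\theta v\xi+(\chi+\theta d)\xi^2}.
\]
The quadratic form has determinant $\chi+\theta(d-\theta)$. This is positive if $\theta<d$. If $\theta=d$, it is positive because (\ref{eq:crit}) then forces $\chi>0$. So the form is positive definite. By Lemma \ref{lem:coupling} and $\lambda\geqslant k$, the terms containing $L'$ contribute a nonpositive amount to $\dot V$. Hence
\begin{equation}\label{eq:Vquad}
\dot V\leqslant-\av{(d-\theta)v^2+\theta\chi\xi^2+\mu\Delta\,(v+\theta\xi)}.
\end{equation}

The inequality $ax^2+3by^2\geqslant2\sqrt{3ab}\,|xy|$ gives $|g_x|\leqslant\rho g_y$. On $K^N$ we can therefore write
\[
\mu\Delta_i=p_i(v_i+\tau_i\xi_i),\qquad p_i=\mu\int_0^1g_y(m+se_i)\,ds\in[0,P],\qquad |\tau_i-k|\leqslant\rho .
\]
Omitting the index $i$, the expression averaged in (\ref{eq:Vquad}) is
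\[
(d-\theta+p)v^2+p(\theta+\tau)v\xi+\theta(\chi+p\tau)\xi^2 .
\]
If $p=0$, it is nonnegative. In that case $y=0$ on the segment from $m$ to $z_i$, because $b>0$, and so $\eta_i=0$. If $p>0$, its leading coefficient is positive, and four times its determinant equals
\[
4\theta(d-\theta)\chi+p\Big\{4\theta[(d-\theta)\tau+\chi]-p(\tau-\theta)^2\Big\}.
\]
This is positive by (\ref{eq:crit}), so the expression is positive unless $e_i=0$. Thus $\dot V\leqslant0$ on $K^N$, with equality only if all $\eta_i=0$. Lemma \ref{lem:lasalle} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{haken} H. Haken, J. A. S. Kelso, and H. Bunz, ``A theoretical model of phase transitions in human hand movements,'' Biol. Cybern. \textbf{51}, 347--356 (1985).

\bibitem{alderisio} F. Alderisio, B. G. Bardy, and M. di Bernardo, ``Entrainment and synchronization in heterogeneous networks of Haken--Kelso--Bunz (HKB) oscillators,'' arXiv:1509.00753.

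\bibitem{pandey} S. K. Pandey, S. Sen, and I. N. Kar, ``A necessary and sufficient condition for local synchronization in nonlinear oscillator networks,'' arXiv:2404.06752.

\bibitem{zhang} B. Y. Zhang, M. Asadi-Zeydabadi, and R. Tagg, ``Complete synchronization of coupled oscillators based on contraction theory,'' arXiv:2112.05912.

\bibitem{lohmiller} W. Lohmiller and J.-J. E. Slotine, ``On contraction analysis for non-linear systems,'' Automatica \textbf{34}, 683--696 (1998).

\bibitem{wang} W. Wang and J.-J. E. Slotine, ``On partial contraction analysis for coupled nonlinear oscillators,'' Biol. Cybern. \textbf{92}, 38--53 (2005).

\bibitem{joshi} S. K. Joshi, S. Sen, and I. N. Kar, ``Synchronization of coupled benchmark oscillators: analysis and experiments,'' Int. J. Dyn. Control \textbf{10}, 577--597 (2022).

\bibitem{chung} S.-J. Chung and J.-J. Slotine, ``On synchronization of coupled Hopf--Kuramoto oscillators with phase delays,'' arXiv:1004.5366.

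\bibitem{duteil} N. Pouradier Duteil, D. Poyato, and D. N. Reynolds, ``Graph-induced rotational twisted states in systems of identical oscillators,'' arXiv:2607.11833.

\bibitem{sanders} J. A. Sanders, F. Verhulst, and J. Murdock, \textit{Averaging Methods in Nonlinear Dynamical Systems}, 2nd ed. (Springer, 2007).

\bibitem{chueh} K. N. Chueh, C. C. Conley, and J. A. Smoller, ``Positively invariant regions for systems of nonlinear diffusion equations,'' Indiana Univ. Math. J. \textbf{26}, 373--392 (1977).

\bibitem{sabatini} M. Sabatini, ``Existence and uniqueness of limit cycles in a class of second order ODE's with inseparable mixed terms,'' Chaos Solitons Fractals \textbf{43}, 25--30 (2010).

\bibitem{guckenheimer} J. Guckenheimer, ``Isochrons and phaseless sets,'' J. Math. Biol. \textbf{1}, 259--273 (1975).

\bibitem{shub} M. Shub, \textit{Global Stability of Dynamical Systems} (Springer, 1987).

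\bibitem{arcak} M. Arcak, ``Certifying spatially uniform behavior in reaction--diffusion PDE and compartmental ODE systems,'' Automatica \textbf{47}, 1219--1229 (2011).

\end{thebibliography}

\end{document}
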